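# Continuity of the Dual Solution for Radial Vectorial Problems with Linear Growth in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem $\int_\Omega f(\nabla u)\,dx\to\min$ for maps $u:\mathbb R^2\supset\Omega\to\mathbb R^N$, where $N$ is arbitrary and $f(P)=g(|P|)$ is a $C^{1,1}$ integrand of linear growth with $0\le D^2f(P)\le M/(1+|P|)$. We prove that the dual solution $\sigma$ is continuous at every interior point, with a logarithmic modulus of continuity. No positive lower bound for $D^2f$ is required. If $f$ is also strictly convex, all generalized minimizers have the same singular set, namely the relatively closed null set $[\,|\sigma|=g'(\infty)]$. On this set $\sigma$ has rank one, and each of its points is joined to $\partial\Omega$ by a straight segment of singular points.

AMS Subject Classification: 49N60, 49N15, 35J47

Key words: linear growth, degenerate systems, duality, continuity of the stress, singular set

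## 1 Introduction

Let $f$ be convex and of linear growth, and consider

$$(\mathcal P)\qquad J(u)=\int_\Omega f(\nabla u)\,dx\to\min\quad\text{in } u_0+\mathring W^1_1(\Omega;\mathbb R^N).$$

Gradients of minimizing sequences may concentrate. The $L^1$-limits of such sequences, called generalized minimizers, therefore belong a priori only to $BV$, and they need not be unique. The dual problem

$$(\mathcal P^*)\qquad \int_\Omega\big(\tau:\nabla u_0-f^*(\tau)\big)\,dx\to\max\quad\text{among } \tau\in L^\infty \text{ with } \operatorname{div}\tau=0$$

is better behaved. For the integrands considered here it has a unique solution $\sigma$, the stress, and Seregin's method gives $\sigma\in W^1_{2,\rm loc}$ (see [FS], [Bi2]).

In [Bi1], Bildhauer treated integrands whose Hessian vanishes at the origin, the model being

$$f(P)=(1+|P|^p)^{1/p}-1,\qquad p>2.\tag{1.1}$$

He proved that $\sigma=\nabla f(\nabla^au^*)$ almost everywhere for a particular generalized minimizer $u^*$. Using [AG], he deduced that $\sigma$ is Hölder continuous on an open set that exhausts $[\sigma\ne0]$ up to measure zero. Beck and Schmidt [BS1] extended the duality relation to all generalized minimizers, and Schmidt [Sch] obtained partial regularity for (1.1) including the degenerate points.

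These results leave out a null set, and this is the set on which gradients blow up or concentrate. Is the stress continuous there?

For $N\ge2$, the everywhere regularity theorems known to us derive the continuity of $\sigma$ from that of $\nabla u$. They need a bound $D^2f(P)\ge c|P|^{-\mu}$ at infinity with $\mu\le3$ (see [Bi2], and [BS2] for Sobolev regularity in this range). The model (1.1) has $\mu=p+1>3$. In that range minimizers can jump [Gm], and even for radial integrands they can fail to be Lipschitz [DF]. So $\sigma$ has to be studied directly.

In the plane, $W^1_2$ just fails to embed into $C^0$. For $N=1$ one can close the gap with maximum principles for the components of the gradient; compare [SV], [DS], and [BaF] for scalar plasticity. This argument is not available for systems.

We answer the question in the plane for every $N$ and every radial integrand with $0\le D^2f\le M/(1+|P|)$: **the dual solution is continuous everywhere in $\Omega$** (Theorem 3.1). This covers all radial integrands admitted in [Bi1], and also integrands with flat parts. There are two applications.

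- If $f$ is strictly convex, the singular set of every generalized minimizer can be read off from $\sigma$, and it consists of straight segments that reach the boundary (Theorem 4.1).
- Planar vector-valued minimizers of the Dirichlet integral under the constraint $|\nabla w|\le1$ are $C^1$, provided the boundary data satisfy the constraint with a strict margin (Corollary 4.2).

The usual second derivative estimate controls the variation of $\nabla u/|\nabla u|$ with the weight $|\nabla u|$. This weight is too irregular for a scale invariant argument. Our main tool is a family of one-forms, built from the singular value decomposition of $\nabla u$, whose differentials are positive regardless of the ellipticity ratio (Lemma 3.3). They remove the weight at a logarithmic cost. The resulting energy decay is just short of what continuity requires, and the missing gain comes from an alternative. Near matrices of rank two the system is elliptic even if $g''=0$. Near matrices of rank one the direction of $\sigma$ in $\mathbb R^N$ has better decay, and the remaining variables are controlled by a degree argument.

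Some ingredients are classical: the subsolution property of $|\nabla u|$ [Uh], hole-filling [Wi], and the sign of the Jacobian of the gradient of a scalar planar solution. Related pointwise inequalities for radial systems are due to Iwaniec, Koski and Onninen [IKO] and to Cianchi and Maz'ya [CM]. The segments in Theorem 4.1 are analogues of the divergence lines of Jenkins and Serrin [JS]. We make no claim for higher dimensions, non-radial integrands or lower order terms.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $N\ge1$ and $u_0\in W^1_1(\Omega;\mathbb R^N)$.

**ASSUMPTION 2.1** *The integrand $f(P)=g(|P|)$ belongs to $C^{1,1}(\mathbb R^{2N})$, is not constant, and satisfies $f(0)=0$ and*

$$0\le D^2f(P)\le\frac{M}{1+|P|}\,\mathrm{Id}\qquad\text{for almost all }P.$$

**REMARK 2.2** The eigenvalues of $D^2f$ are $g''(t)$ and $g'(t)/t$, where $t=|P|$. Hence $g'_\infty:=\lim_{t\to\infty}g'(t)\in(0,M]$, and $f$ has linear growth.

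The total variation $f(P)=|P|$ has to be excluded. On the unit disc, the map $u=r^4e^{2i\vartheta}$ has the divergence free stress $\nabla u/|\nabla u|$, which is discontinuous at the origin.

Problem $(\mathcal P^*)$ has a solution $\sigma$, and its value is $\inf J$ (see [ET]). Thus every $v\in u_0+\mathring W^1_1$ satisfies

$$J(v)-\inf J=\int_\Omega\big(f(\nabla v)+f^*(\sigma)-\sigma:\nabla v\big)\,dx\ \ge\ \frac1{2M}\int_\Omega|\sigma-\nabla f(\nabla v)|^2dx.\tag{2.1}$$

The inequality holds because $\nabla f$ is $M$-Lipschitz. It shows that $\sigma$ is unique and that $|\sigma|\le g'_\infty$.

For $0<\delta<1/2$ let $f_\delta$ be the sum of $\frac\delta2|P|^2$ and a radial mollification of $f$ at scale $\delta$. Then $f_\delta$ is smooth and radial, $f_\delta\ge f$, and

$$\delta\,\mathrm{Id}\le D^2f_\delta(P)\le\Big(\frac{2M}{1+|P|}+\delta\Big)\mathrm{Id}.\tag{2.2}$$

Take a minimizing sequence $v_i$ and maps $\tilde v_i\in W^1_2$ with $\|v_i-\tilde v_i\|_{W^1_1}\to0$. Choose $\delta_i\to0$ with $\delta_i\int|\nabla\tilde v_i|^2\to0$, and index everything by $\delta=\delta_i$. Let $u_\delta$ minimize $\int f_\delta(\nabla u)$ in $\tilde v_\delta+\mathring W^1_2$. By Morrey's planar theorem [Mo], $u_\delta$ is smooth in $\Omega$.

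Comparison with $\tilde v_\delta$ shows that $u_\delta+v_\delta-\tilde v_\delta$ is a minimizing sequence for $(\mathcal P)$ and that $\delta\int|\nabla u_\delta|^2\to0$. With (2.1) we obtain

$$\sigma_\delta:=\nabla f_\delta(\nabla u_\delta)\to\sigma\quad\text{in }L^2(\Omega),\tag{2.3}$$

$$\sup_\delta\int\big(|\nabla u_\delta|+\delta|\nabla u_\delta|^2\big)\,dx<\infty.\tag{2.4}$$

By a *classical solution* we mean a smooth map $u$ on a planar open set with $\operatorname{div}\nabla\tilde f(\nabla u)=0$, where $\tilde f(P)=\tilde g(|P|)$ is smooth and $D^2\tilde f>0$. When a classical solution is discussed, $\sigma$ denotes its own stress $\nabla\tilde f(\nabla u)$. We put

$$\lambda=|\nabla u|,\qquad \rho=|\sigma|=\tilde g'(\lambda),\qquad \Lambda=\lambda\rho,$$

and, where $\lambda>0$,

$$\omega=\frac{\nabla u}{\lambda},\quad \ell=\log\Lambda,\quad \kappa=\frac{\lambda\tilde g''-\tilde g'}{\lambda\tilde g''+\tilde g'}\in(-1,1),\quad Q=|\nabla\omega|^2+\frac{1-\kappa^2}4|\nabla\ell|^2 .$$

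Then $d\log\rho=\frac{1+\kappa}2\,d\ell$ and $d\log\lambda=\frac{1-\kappa}2\,d\ell$. Consequently

$$\Lambda Q=\sum_i\partial_i\sigma:\partial_i\nabla u,\qquad |\nabla\sigma|^2\le\|D^2\tilde f(\nabla u)\|\,\Lambda Q.\tag{2.5}$$

We use the first formula to define $\Lambda Q$ at the zeros of $\nabla u$. Note that $\nabla^2u=0$ almost everywhere on $[\lambda=0]$.

The differentiated system gives $2\Lambda Q=\operatorname{div}(A\nabla\lambda^2)$, with the positive definite matrix $A=\frac\rho\lambda(\mathrm{Id}-\omega^T\omega)+\tilde g''\omega^T\omega$. Hence $\lambda$, $\rho$ and $\Lambda$ obey the maximum principle.

**LEMMA 2.3** *Let $u_\delta$ be classical solutions for $f_\delta$ on an open set $D$ that satisfy (2.4) there. For each $D'\Subset D$ there is $M'\ge1$, independent of $\delta$, such that*

$$\|D^2f_\delta(\nabla u_\delta)\|\le\frac{M'}{1+\lambda}\ \text{ on }D',\qquad\int_{D'}\Lambda Q\,dx\le M'.$$

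**Proof.** Test the differentiated system with $\eta^2\partial_iu_\delta$. By (2.2),

$$\int\eta^2\Lambda Q\le4\int(2M\lambda+\delta\lambda^2)|\nabla\eta|^2 .$$

This proves the second bound. By (2.5), $\sigma_\delta$ is then bounded in $W^1_{2,\rm loc}$. So in any fixed small annulus each $\sigma_\delta$ is bounded on some circle, with a bo	und independent of $\delta$. By the maximum principle, $\rho$ is locally bounded, uniformly in $\delta$. Since $\delta\lambda\le\rho$, the first bound follows from (2.2). ■

## 3 Main Theorem

**THEOREM 3.1** *Under Assumption 2.1, the solution $\sigma$ of $(\mathcal P^*)$ is continuous in $\Omega$, and $\sigma_\delta\to\sigma$ locally uniformly. For every compact $K\subset\Omega$ there is $C$ such that*

$$|\sigma(x)-\sigma(y)|\le C\,\big|\log|x-y|\big|^{-1/22}\qquad\text{for }x,y\in K,\ 0<|x-y|\le\tfrac12.$$

The exponent is not meant to be optimal. The theorem follows from an a priori estimate.

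**PROPOSITION 3.2** *Let $u$ be a classical solution on the unit disc $B_1$, and suppose that for some $M\ge1$*

$$\|D^2\tilde f(\nabla u)\|\le\frac M{1+\lambda}\ \text{ on }B_1,\qquad\int_{B_1}\Lambda Q\,dx\le M.\tag{3.1}$$

*Then $|\sigma(x)-\sigma(y)|\le C\,|\log|x-y||^{-1/22}$ for $x\neq y$ in $B_{1/4}$, where $C$ depends only on $M$.*

We may assume $N\ge2$, regarding a scalar solution as the map $(u,0)$. Where $\lambda>0$, the singular value decomposition reads

$$\omega=c\;b\otimes e+s\;b'\otimes e',\qquad c=\cos\gamma,\quad s=\sin\gamma,\quad0\le\gamma\le\pi/4 .$$

Here $e=(\cos\theta,\sin\theta)$, $e'=(-\sin\theta,\cos\theta)$, and $b,b'\in\mathbb R^N$ are orthonormal. Put

$$j=\sin2\gamma,\qquad m=\cos2\gamma .$$

Where $j<1$, the pair $(b,e)$ is locally smooth and unique up to a common sign. So $\theta$ is defined modulo $\pi$, and $d\theta$ and $|\nabla b|$ are well defined. Where $0<j<1$, the form $\varphi=b'\cdot db$ is well defined too. For $\varepsilon>0$ set

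$$G_\varepsilon(t)=\operatorname{arsinh}(t/\varepsilon),\qquad Z_\varepsilon=G_\varepsilon(\Lambda j)\,\varphi-G_\varepsilon(\Lambda)\,d\theta,\qquad T=-d\ell\wedge d\theta .$$

Two-forms are identified with functions through $dx_1\wedge dx_2$.

**LEMMA 3.3** *For every classical solution, $Z_\varepsilon$ extends to a smooth one-form on the whole domain. Where $\lambda>0$ we have, for $0<\varepsilon<L$,*

$$s^2|\nabla\ell|^2\le3Q,\tag{3.2}$$

$$\frac1{24}\,\frac{\Lambda Q}{\varepsilon+\Lambda}\le dZ_\varepsilon\le24\,\frac{\Lambda Q}\varepsilon,\tag{3.3}$$

$$|Z_\varepsilon-Z_L|\le3\,(G_\varepsilon-G_L)(\Lambda)\,\sqrt Q.\tag{3.4}$$

*Where in addition $j\le1/2$, we have, with an absolute constant $C$,*

$$\frac{\Lambda|\nabla b|^2}{\varepsilon+\Lambda j}\le8\,dZ_\varepsilon,\tag{3.5}$$

$$Q\le16\,T+36\,|\nabla b|^2,\tag{3.6}$$

$$|\nabla\theta|^2+|T|+(1-\kappa)|\partial_{e'}\ell|^2\le CQ.\tag{3.7}$$

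**Proof.** *Step 1: smoothness.* The map $V=\sqrt{\rho/\lambda}\,\nabla u$ is smooth, and $|V|^2=\Lambda$. In terms of its columns $V_1,V_2$ define

$$\alpha=V_2\cdot dV_1-V_1\cdot dV_2,\qquad H=|V_1|^2-|V_2|^2+2iV_1\cdot V_2 .$$

Where $0<j<1$ we have $\alpha=\Lambda(j\varphi-d\theta)$ and $H=\Lambda me^{2i\theta}$. The function $\Gamma(t)=G_\varepsilon(\sqrt t)/\sqrt t$ is smooth on $[0,\infty)$, and

$$Z_\varepsilon=\Gamma(\Lambda^2-|H|^2)\,\alpha+\Lambda\,\frac{\Gamma(\Lambda^2-|H|^2)-\Gamma(\Lambda^2)}{2|H|^2}\,\operatorname{Im}(\bar H\,dH).$$

The right-hand side is the pull-back under $V$ of a smooth form on $\mathbb R^{2N}$.

Each of the asserted inequalities compares continuous functions of $(\nabla u,\nabla^2u)$, and we shall use the system only at the point in question. For given $\nabla u$, the admissible Hessians form the kernel of a surjective linear map that depends continuously on $\nabla u$. Matrices with $0<j<1$ are dense, so it suffices to treat this case.

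*Step 2: the system in the moving frame.* Subscripts $1,2$ now denote the components of one-forms along $e,e'$; thus $\ell_1=\partial_e\ell$. Put $*\alpha=(\alpha_2,-\alpha_1)$ for any one-form $\alpha$, so that $\alpha\wedge\tilde\alpha=\sum_i\alpha_i(*\tilde\alpha)_i$. Write

$$db=b'\varphi+\psi,\qquad db'=-b\varphi+\psi',$$

where $\psi,\psi'$ take values orthogonal to $b$ and $b'$. With $\xi=c\varphi-s\,d\theta$ and $\zeta=c\,d\theta-s\varphi$,

$$d\omega=(-s\,b\otimes e+c\,b'\otimes e')\,d\gamma+b'\otimes e\;\xi+b\otimes e'\,\zeta+c\,\psi\otimes e+s\,\psi'\otimes e'.$$

Let $\kappa_1=-\kappa$ and $\kappa_2=\kappa$. The equations $\operatorname{div}(\rho\omega)=0$ and $\operatorname{curl}(\lambda\omega)=0$ become

$$(*\xi)_i=c\gamma_i+\frac{1+\kappa_i}2\,s\ell_i,\qquad(*\zeta)_i=s\gamma_i-\frac{1-\kappa_i}2\,c\ell_i\qquad(i=1,2),$$

$$c\psi_1+s\psi_2'=0,\qquad s\psi_1'=c\psi_2 .$$

Since $m\varphi=c\xi+s\zeta$ and $m\,d\theta=s\xi+c\zeta$, it follows that

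$$z_i:=m(*\varphi)_i=\gamma_i+\frac{\kappa_ij}2\,\ell_i,\qquad(*d\theta)_i=\frac jm\,z_i-\frac{1-\kappa_im}2\,\ell_i .$$

Using $d(\Lambda j)=\Lambda(j\,d\ell+2m\,d\gamma)$, we find

$$T=\sum_i\Big(\frac{1-\kappa_im}2\,\ell_i^2-\frac jm\,\ell_iz_i\Big),\tag{3.8}$$

$$\Lambda^{-1}d(\Lambda j)\wedge\varphi=\sum_i\Big(2z_i^2+\frac jm(1-\kappa_im)\,\ell_iz_i\Big),\tag{3.9}$$

$$d\varphi=\psi_1'\cdot\psi_2-\psi_2'\cdot\psi_1=\frac cs\,|\psi|^2.\tag{3.10}$$

*Step 3: positivity.* Put

$$X^2=\sum_i(1-\kappa_im)\ell_i^2,\qquad Y^2=|z|^2+c^2|\psi|^2 .$$

Let $q_R$ be the sum of (3.8) and $R$ times (3.9):

$$q_R=2R|z|^2+\sum_iB_i(R)\,\ell_iz_i+\tfrac12X^2,\qquad B_i(R)=\frac jm\big(R(1-\kappa_im)-1\big).$$

We claim that

$$B_i(R)^2\le2(1-\kappa_im)\qquad\text{for }1\le R\le1/j .$$

As $B_i$ is affine in $R$, only the endpoints need checking. First, $B_i(1)=-\kappa_ij$, and

$$j^2\le2(1-m)\le2(1-\kappa_im).\tag{3.11}$$

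Second, $B_i(1/j)=\mu-\kappa_i$, where $\mu=(1-j)/m\in(0,1)$ satisfies $m=2\mu/(1+\mu^2)$. Hence

$$(\mu-\kappa_i)^2\le1-2\kappa_i\mu+\mu^2=(1+\mu^2)(1-\kappa_im).$$

This proves the claim. The mixed term of $q_R$ is therefore at most $\sqrt2X|z|\le\frac32|z|^2+\frac13X^2$ in absolute value, and

$$\tfrac16\big(R|z|^2+X^2\big)\le q_R\le4\big(R|z|^2+X^2\big)\qquad(1\le R\le1/j).\tag{3.12}$$

Inserting the equations of Step 2 into the definition of $Q$ gives

$$Q=\sum_i\Big(2\gamma_i^2+\kappa_ij\gamma_i\ell_i+\frac{1-\kappa_im}2\ell_i^2\Big)+2c^2|\psi|^2=q_1+2c^2|\psi|^2 .$$

Thus

$$\tfrac16(X^2+Y^2)\le Q\le4(X^2+Y^2).\tag{3.13}$$

Since $X^2\ge(1-m)|\nabla\ell|^2=2s^2|\nabla\ell|^2$, we get (3.2).

For $G=G_\varepsilon$, the ratio $R=G'(\Lambda j)/G'(\Lambda)$ lies in $[1,1/j]$. By (3.8)–(3.10),

$$dZ_\varepsilon=\Lambda G'(\Lambda)\,q_R+2c^2\,\frac{G(\Lambda j)}j\,|\psi|^2 .$$

Concavity gives $\Lambda G'(\Lambda j)\le G(\Lambda j)/j\le\Lambda/\varepsilon$. Hence, by (3.12),

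$$\tfrac16\big(\Lambda G'(\Lambda)X^2+\Lambda G'(\Lambda j)Y^2\big)\le dZ_\varepsilon\le4\,\frac\Lambda\varepsilon\,(X^2+Y^2).$$

Together with $G'(t)\ge1/(\varepsilon+t)$ and (3.13), this yields (3.3).

If $j\le1/2$, then $\frac34|\nabla b|^2\le Y^2\le|\nabla b|^2$, and (3.5) follows. By (3.8) and (3.11),

$$\big|T-\tfrac12X^2\big|\le\tfrac14X^2+2|\varphi|^2 .$$

With (3.13) this gives (3.6) and the bound for $|T|$ in (3.7). The other two bounds in (3.7) follow from $m|\nabla\theta|\le|\nabla\omega|$ and $2(1-\kappa m)\ge1-\kappa$.

*Step 4: the size of the form.* The function $G=G_\varepsilon-G_L$ is increasing and concave, with $G(0)=0$. Write

$$Z_\varepsilon-Z_L=G(\Lambda)(\varphi-d\theta)-\big(G(\Lambda)-G(\Lambda j)\big)\varphi .$$

Since $(c+s)(\varphi-d\theta)=\xi-\zeta$, we have $|\varphi-d\theta|\le\sqrt2\,|\nabla\omega|$. Moreover,

$$0\le G(\Lambda)-G(\Lambda j)\le(1-j)G(\Lambda)\le mG(\Lambda),\qquad m|\varphi|\le|\nabla\omega| .$$

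This proves (3.4). ■

Until the end of the proof of Proposition 3.2 we assume (3.1), and constants depend only on $M$. From (3.1) and (2.5),

$$\rho\le M\min(1,\lambda),\qquad\Lambda\ge\rho^2/M,\qquad|\nabla\sigma|^2\le M^2\,\frac{\Lambda Q}{1+\Lambda}.\tag{3.14}$$

Let $k\ge k_0(M)$ be a large real number, and put

$$E=\frac{\log^2k}{k},\qquad\tau=k^{-1/7},\qquad\mathcal D=dZ_{1/k}.$$

By (3.3) and (3.14),

$$|\nabla\sigma|^2\le C\mathcal D\ \text{ on }B_1,\qquad Q\le C\mathcal D\ \text{ on }[\rho\ge\tau/2].\tag{3.15}$$

**LEMMA 3.4** *For $y\in B_{1/2}$ we have $\displaystyle\int_{B(y,3e^{-k})}\mathcal D\,dx\le CE$.*

**Proof.** Take $\varepsilon=1/k$ and $L=k$. Since $0\le(G_\varepsilon-G_L)(t)\le\min\{t/\varepsilon,\log(L/\varepsilon)\}$, inequalities (3.3) and (3.4) give

$$|Z_\varepsilon-Z_L|\le C\log k\,\sqrt{\mathcal D}.$$

Let $\eta$ be the logarithmic cut-off between $B(y,3e^{-k})$ and $B(y,1/4)$, so that $\int|\nabla\eta|^2\le C/k$. By Stokes' theorem and the upper bound in (3.3),

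$$\int\eta^2\mathcal D=\int\eta^2dZ_L-2\int\eta\,d\eta\wedge(Z_\varepsilon-Z_L)\le\frac{24M}k+C\log k\int\eta|\nabla\eta|\sqrt{\mathcal D}.$$

Young's inequality completes the proof. ■

Let $S(y,t)$ be the circle with centre $y$ and radius $e^{-t}$, and let $v_{y,t}$ be the mean of $v$ over it. For Lipschitz $v$ and $t\le t'$, the Cauchy–Schwarz inequality gives

$$|v_{y,t}-v_{y,t'}|^2\le(t'-t)\int_{B(y,e^{-t})}|\nabla v|^2.\tag{3.16}$$

Lemma 3.4, (3.15), and the trace and Poincaré inequalities give

$$|\sigma_{y,k}-\sigma_{y',k}|\le C\sqrt E\qquad\text{for }y\in B_{1/2},\ |y-y'|\le e^{-k}.\tag{3.17}$$

For $y\in B_{1/2}$ and $t\ge k$, Lemma 3.4 also provides $t_0\in[t,t+1]$ such that $S=S(y,t_0)$ satisfies

$$e^{-t_0}\int_S\mathcal D\le CE,\qquad\text{and hence}\qquad|\sigma-\sigma_{y,t}|\le C\sqrt E\ \text{ on }S.\tag{3.18}$$

We call such a circle *good*. Let $s_2(\cdot)$ denote the smaller singular value of an $N\times2$ matrix. It is a $1$-Lipschitz function, and $s_2(\sigma)=\rho s$.

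**LEMMA 3.5** *If $y\in B_{1/2}$, $t\ge k$ and $s_2(\sigma_{y,t})\ge2\tau$, then $|\sigma(y)-\sigma_{y,t}|\le\tau$.*

**Proof.** Choose a good circle $S=S(y,t_0)$ and a point $x_0\in S$. Since $\sqrt E=o(\tau)$, we have $s_2(\sigma(x_0))\ge\tau$. Put

$$\Lambda_0=\Lambda(x_0),\qquad\Psi=(\sigma,\tau\ell),\qquad\Phi=\min\{|\Psi-\Psi(x_0)|,\tau/2\}.$$

The function $\Phi$ equals $\tau/2$ near the zeros of $\nabla u$, so it is locally Lipschitz. On $U=[\Phi<\tau/2]$ we have

$$\rho\ge\tau/2,\qquad s\ge\tau/(2M),\qquad|\log(\Lambda/\Lambda_0)|\le1/2 .$$

By (3.2) and (3.14), it follows that on $U$

$$|\nabla\Psi|\le C\sqrt Q,\qquad|\nabla^2u|\le\lambda(|\nabla\omega|+|\nabla\ell|)\le C\Lambda_0\tau^{-2}\sqrt Q.\tag{3.19}$$

For $t'\ge t_0$ define

$$F(t')=\frac1{\Lambda_0}\int_{B(y,e^{-t'})}\Lambda Q,\qquad h(t')=-F'(t')=\frac{e^{-t'}}{\Lambda_0}\int_{S(y,t')}\Lambda Q .$$

Since $|\nabla\Phi|^2\le C\Lambda Q/\Lambda_0$, we have for almost every $t'$

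$$\operatorname*{osc}_{S(y,t')}\Phi+\Big|\frac{d}{dt'}\Phi_{y,t'}\Big|\le C_1\sqrt{h(t')}.\tag{3.20}$$

The fields $\partial_i\sigma$ are divergence free. So by (2.5), for every constant matrix $P$,

$$\Lambda_0F(t')\le\int_{S(y,t')}|\nabla\sigma|\,|\nabla u-P| .$$

Take for $P$ a value of $\nabla u$ on the circle and use (3.19). This gives

$$F(t')\le C\tau^{-2}h(t')\qquad\text{whenever }S(y,t')\subset U.\tag{3.21}$$

On $S$, the bounds (3.15), (3.18) and (3.19), together with $\Phi(x_0)=0$, give $\Phi\le C\sqrt E$. Thus $S\subset U$, $h(t_0)\le CE$, and

$$F(t_0)\le C\tau^{-2}E\le1 .$$

Let $t_1\in(t_0,\infty]$ be the first time at which $\Phi_{y,t_1}=\tau/4$, and let $t_0<t'<t_1$. If $C_1\sqrt{h(t')}<\tau/4$, then $S(y,t')\subset U$ by (3.20), and (3.21) applies. Otherwise $F(t')\le1\le C\tau^{-2}h(t')$. So $F\le-C\tau^{-2}F'$ almost everywhere on $(t_0,t_1)$.

Consequently $\sqrt h\le-C\tau^{-1}(\sqrt F)'$, and

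$$\int_{t_0}^{t_1}\sqrt h\le C\tau^{-1}\sqrt{F(t_0)}\le C\tau^{-2}\sqrt E=Ck^{-3/14}\log k=o(\tau).$$

By (3.20) we conclude that $t_1=\infty$ and $\Phi(y)=o(\tau)$. Hence $|\sigma(y)-\sigma(x_0)|=o(\tau)$, and (3.18) finishes the proof. ■

**LEMMA 3.6** *If $y\in B_{1/4}$ and $s_2(\sigma_{y,k})<2\tau$, then $|\sigma_{y,2k}-\sigma_{y,k}|\le Ck^{-1/21}\log k$.*

**Proof.** *Step 1: the stress is almost of rank one in the whole disc.* We claim that

$$s_2(\sigma)\le4\tau\qquad\text{on }\overline{B(y,e^{-k})}.\tag{3.22}$$

Let $y'$ lie in this disc. By (3.17), $s_2(\sigma_{y',k})<3\tau$. If $s_2(\sigma(y'))>4\tau$, then by continuity $s_2(\sigma_{y',t})=3\tau$ for some $t>k$. This contradicts Lemma 3.5.

Put $\beta=\tau^{1/3}=k^{-1/21}$. Choose a good circle $S=S(y,t_0)$ with $t_0\in[k,k+1]$, and let $B$ be the disc it bounds. With $\rho_S=\min_S\rho$, the maximum principle gives

$$\rho\le\rho_S+C\sqrt E\quad\text{on }B.\tag{3.23}$$

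If $\rho_S\le2\beta$, then $|\sigma|\le3\beta$ on $\overline B$, and the lemma follows from (3.18). So assume $\rho_S>2\beta$.

On $\overline B\cap[\rho\ge\beta/2]$, (3.22) gives $j\le16\beta^2\le1/2$. There we also have $1/(k\Lambda)\le4M/(k\beta^2)\le\beta^2$. Let $U=B\cap[\rho>\beta]$. By (3.5) and Lemma 3.4,

$$\int_U|\nabla b|^2\le C\beta^2E.\tag{3.24}$$

*Step 2: a degree argument for $\rho$ and $\theta$.* By (3.7), (3.15) and (3.18), $\int_S|\nabla\theta|\le C\sqrt E$. The increment of $\theta$ around $S$ is a multiple of $\pi$, so it is zero. Modulo $\pi$, the values of $\theta$ on $S$ fill a closed interval $I$ with $|I|\le C\sqrt E$.

The quantity $\rho$ is a strictly increasing function of $\ell$. Let $\ell_\beta<\ell_S$ correspond to $\rho=\beta$ and $\rho=\rho_S$. Let $\chi\ge0$ be smooth and $\pi$-periodic, with $\chi=0$ on $I$. Consider the forms

$$\big(\min\{\ell,\ell_S\}-\ell_\beta\big)_+\,d\theta\qquad\text{and}\qquad(\ell-\ell_\beta)_+\,\chi(\theta)\,d\theta,$$

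extended by zero where $\rho\le\beta$. Both are Lipschitz on $\overline B$, and both have integral zero over $S$. Stokes' theorem gives

$$\int_{U\cap[\rho<\rho_S]}T=0,\qquad\int_U\chi(\theta)\,T=0 .$$

Let $\chi$ increase to the indicator function of the complement of $I+\pi\mathbb Z$, and set

$$W=\{x\in U:\ \rho<\rho_S\ \text{ or }\ \theta\notin I+\pi\mathbb Z\}.$$

From (3.6) and (3.24) we obtain

$$\int_WQ\le72\int_U|\nabla b|^2\le C\beta^2E.\tag{3.25}$$

*Step 3: a nearby map with small energy.* Choose a $2$-Lipschitz function $\Theta:\mathbb R\to\mathbb R$ that is constant on $I$ and satisfies

$$\Theta(t+\pi)=\Theta(t)+\pi,\qquad|\Theta(t)-t|\le|I| .$$

Define

$$\hat\sigma=\big(\min\{\rho,\rho_S\}-\beta\big)_+\;b\otimes\big(\cos\Theta(\theta),\sin\Theta(\theta)\big),$$

with $\hat\sigma=0$ where $\rho\le\beta$. This expression is unchanged under $(b,\theta)\mapsto(-b,\theta+\pi)$, so $\hat\sigma$ is a well defined Lipschitz map on $\overline B$. By (3.22) and (3.23),

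$$|\sigma-\hat\sigma|\le C(\beta+\tau+\sqrt E)\le C\beta\qquad\text{on }\overline B .$$

On $U\setminus W$, the gradients of $\min\{\rho,\rho_S\}$ and $\Theta(\theta)$ vanish almost everywhere. On $W$ they are bounded by $C\sqrt Q$, by (3.14) and (3.7). Hence (3.24) and (3.25) give

$$\int_B|\nabla\hat\sigma|^2\le C\beta^2E .$$

Apply (3.16) to $\hat\sigma$ between $t_0$ and $2k$, and use (3.18). We get

$$|\sigma_{y,2k}-\sigma_{y,k}|\le C\beta+C(k\beta^2E)^{1/2}\le C\beta\log k .\qquad■$$

**Proof of Proposition 3.2.** Fix $y\in B_{1/4}$ and $k\ge k_0$, and put $k_i=2^ik$. Apply Lemma 3.6 with $k_0$ replaced by nothing larger, at the scales $k,2k,4k,\dots$, for as long as its hypothesis holds. If it first fails at the scale $2^ik$, apply Lemma 3.5 there and stop. If it never fails, use $\sigma_{y,2^ik}\to\sigma(y)$. In both cases

$$|\sigma(y)-\sigma_{y,k}|\le C\sum_{i\ge0}(2^ik)^{-1/21}\log(2^ik)\le Ck^{-1/22}.$$

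With (3.17), this proves the estimate for $|x-y|=e^{-k}$. For the remaining distances use $|\sigma|\le M$. ■

**Proof of Theorem 3.1.** Let $B_R(x_0)\Subset\Omega$. By Lemma 2.3, the maps $x\mapsto R^{-1}u_\delta(x_0+Rx)$ satisfy (3.1) with a constant independent of $\delta$. So the $\sigma_\delta$ are locally uniformly bounded and share the modulus of Proposition 3.2. The theorem follows from (2.3), the Arzelà–Ascoli theorem and a covering argument. ■

## 4 Application to Regularity Theory

Since $\sigma$ is continuous, the set

$$\Sigma=\{x\in\Omega:\ |\sigma(x)|=g'_\infty\}$$

is defined pointwise and is closed in $\Omega$.

**THEOREM 4.1** *Let Assumption 2.1 hold, and let $f$ be strictly convex.*

*i) The set $\Sigma$ has measure zero. Every generalized minimizer $u$ is of class $C^1$ on $\Omega\setminus\Sigma$ and satisfies $\sigma=\nabla f(\nabla u)$ at every point there. It is not Lipschitz in any neighbourhood of a point of $\Sigma$.*

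*ii) At each $x_0\in\Sigma$ we have $\sigma(x_0)=g'_\infty\,b\otimes\nu$, with unit vectors $b\in\mathbb R^N$ and $\nu\in\mathbb R^2$.*

*iii) Consider the two segments that start at $x_0\in\Sigma$, are orthogonal to $\nu$, and end where they first meet $\partial\Omega$. At least one of them lies in $\Sigma$, apart from its endpoint on $\partial\Omega$. Along it $\sigma=g'_\infty\,b(x)\otimes\nu$, with the same $\nu$.*

In particular, the singular set is the same for all generalized minimizers, and it has no compact component. The degenerate points $[\sigma=0]$ are regular, however fast $D^2f$ vanishes at the origin.

**Proof.** *i)* Let $v_i\to u$ in $L^1$ be a minimizing sequence. By (2.1), the nonnegative functions

$$r_i=f(\nabla v_i)+f^*(\sigma)-\sigma:\nabla v_i$$

tend to zero in $L^1(\Omega)$.

On $\Omega\setminus\Sigma$ the field $P=(\nabla f)^{-1}(\sigma)$ is continuous, and

$$r_i=f(\nabla v_i)-f(P)-\nabla f(P):(\nabla v_i-P).$$

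Let $K\subset\Omega\setminus\Sigma$ be compact and let $\varepsilon>0$. By strict convexity, $r_i\ge c(K,\varepsilon)|\nabla v_i-P|$ at all points of $K$ where $|\nabla v_i-P|\ge\varepsilon$. Hence $\nabla v_i\to P$ in $L^1(K)$. So the distributional gradient of $u$ on $\Omega\setminus\Sigma$ is the continuous field $P$.

On $\Sigma$ we have $r_i\ge w(|\nabla v_i|)$, where $w(t)=g(t)+g^*(g'_\infty)-g'_\infty t$. This function is either identically $+\infty$, or positive and decreasing. Since $\nabla v_i$ is bounded in $L^1$, it follows that $|\Sigma|=0$.

If $u$ were Lipschitz near $x_0\in\Sigma$, then $|\sigma|=g'(|\nabla u|)$ would stay below a constant smaller than $g'_\infty$ almost everywhere near $x_0$. This contradicts the continuity of $\sigma$.

*ii)* In the rest of the proof, $\lambda,\Lambda,\ell,\dots$ refer to $u_\delta$. We know that $\sigma_\delta\to\sigma$ and $\nabla f_\delta\to\nabla f$ locally uniformly, and that $g'<g'_\infty$. Hence, for $x_\delta\to x\in\Omega$,

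$$\Lambda(x_\delta)\to\infty\iff x\in\Sigma.\tag{4.1}$$

Suppose that $\sigma(x_0)$ has rank two. Then $s$ is bounded away from zero on a disc around $x_0$, uniformly for small $\delta$. By (3.2), (2.4) and Lemma 2.3, $\sqrt\Lambda$ is bounded in $W^1_2$ on this disc. So it is bounded on suitable circles around $x_0$, and by the maximum principle also at $x_0$. This contradicts (4.1).

*iii)* Suppose that each of the two segments contains a point $x_\pm\in\Omega$ at which the assertion fails. Choose a smooth convex domain $D\Subset\Omega$ containing $[x_-,x_+]$. Put

$$t_\delta=\ell(x_0)-2\to\infty,\qquad A_\delta=\overline D\cap[t_\delta\le\ell\le t_\delta+1].$$

By (4.1) and *ii)*, for small $\delta$ we have $j\le1/2$ and $\rho\ge g'_\infty/2$ on $A_\delta$. By Lemma 2.3, $1-\kappa$ is then bounded away from zero there. The coarea formula and (3.7) give

$$\int_{t_\delta}^{t_\delta+1}\!\!\int_{D\cap[\ell=t]}\big(|d\theta|+|e\cdot dx|\big)\,dt=\int_{A_\delta}\big(|T|+|\partial_{e'}\ell|\big)\le C\int_{A_\delta}\big(Q+\sqrt Q\big)\to0,$$

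because $\int_{A_\delta}Q\le Ce^{-t_\delta}$.

We can therefore choose $t\in[t_\delta,t_\delta+1]$, a regular value of both $\ell$ and $\ell|_{\partial D}$, for which the inner integral tends to zero. The level set in $\overline D$ consists of finitely many closed curves and of arcs with endpoints on $\partial D$. For a component $\mathcal C$ put

$$\epsilon(\mathcal C)=\int_{\mathcal C}\big(|d\theta|+|e\cdot dx|\big).$$

Then $\sum_{\mathcal C}\epsilon(\mathcal C)\to0$. Differentiating $e(x)\cdot(x-a)$ along $\mathcal C$ shows that

$$|e(a)\cdot(x-a)|\le(1+2\operatorname{diam}D)\,\epsilon(\mathcal C)\qquad\text{for }a,x\in\mathcal C.\tag{4.2}$$

So each component lies in a thin strip, and the total area enclosed by the closed components tends to zero. The area of $D\cap[\ell\ge t]$ tends to zero too, by (2.4).

Fix a small disc around $x_0$. For small $\delta$ it contains a point $y$ with $\ell(y)<t$ that is enclosed by no closed component. The point $x_0$ is not enclosed either, by the maximum principle, since $\ell(x_0)>t$. A generic path from $y$ to $x_0$ within the disc crosses the level set an odd number of times, and it crosses each closed component an even number of times. Hence it meets an arc.

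We thus find arcs $\mathcal C_\delta$ that reach $\partial D$ and satisfy $\operatorname{dist}(x_0,\mathcal C_\delta)\to0$. A subsequence converges in the Hausdorff distance to a continuum that contains $x_0$ and meets $\partial D$. By (4.1) this continuum lies in $\Sigma$.

Since $\sigma_\delta\to\sigma$ uniformly on $\overline D$ and $\epsilon(\mathcal C_\delta)\to0$, we have $e\otimes e\to\nu\otimes\nu$ uniformly on $\mathcal C_\delta$. So on the continuum $\sigma$ has the asserted form. By (4.2), the continuum lies in the line through $x_0$ orthogonal to $\nu$. It must therefore contain $x_+$ or $x_-$, a contradiction. ■

In the plane a divergence free field is locally a rotated gradient, so the a priori estimate also applies to a problem with a gradient constraint.

**COROLLARY 4.2** *Let $w_0:\Omega\to\mathbb R^N$ be Lipschitz with $|\nabla w_0|\le q<1$. Let $w$ minimize $\int_\Omega|\nabla w|^2dx$ among the maps in $w_0+\mathring W^1_2(\Omega;\mathbb R^N)$ with $|\nabla w|\le1$ almost everywhere, where $|\cdot|$ is the Frobenius norm. Then $w\in C^1(\Omega;\mathbb R^N)$.*

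**Proof.** Let $f(P)=\frac12|P|^2$ for $|P|\le1$, and $f(P)=|P|-\frac12$ otherwise. Assumption 2.1 holds, and $f^*(S)$ equals $\frac12|S|^2$ for $|S|\le1$ and $+\infty$ otherwise.

The conjugates $f_\delta^*$ are smooth, radial and uniformly convex, with bounded Hessian. Let $w_\delta$ be the smooth minimizer of $\int f_\delta^*(\nabla w)$ in $w_0+\mathring W^1_2$, and put $\sigma_\delta=\nabla^\perp w_\delta$. By the Euler equation, $P_\delta=\nabla f_\delta^*(\sigma_\delta)$ is curl free. On each disc it is therefore the gradient of a classical solution for $f_\delta$, with stress $\sigma_\delta$.

Write $\lambda=|P_\delta|$ and $\rho=|\sigma_\delta|$. Testing the Euler equation with $w_\delta-w_0$ gives

$$\int_\Omega\lambda\rho\le q\int_\Omega\lambda .$$

For small $\delta$ we have $\rho\ge(1+q)/2$ where $\lambda\ge2$, and always $\delta\lambda\le\rho\le1+\delta\lambda$. So (2.4) holds, and $w_\delta$ is bounded in $W^1_2$. By Lemma 2.3 and Proposition 3.2, a subsequence converges weakly in $W^1_2$, and in $C^1_{\rm loc}$, to some $\tilde w$.

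Since $f_\delta\to f$ pointwise, we have $\liminf f_\delta^*(\nabla w_\delta)\ge f^*(\nabla\tilde w)$. Also $-f_\delta(0)\le f_\delta^*\le f^*$. Fatou's lemma and the minimality of $w_\delta$ give $\int f^*(\nabla\tilde w)\le\int f^*(\nabla w)$. By uniqueness, $\tilde w=w$. ■
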